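# How Many Knots Does Dimension Reduction by Canonical Correlation Need?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The CANCOR method replaces the slices of sliced inverse regression by a B-spline basis in the response. We ask how many knots are needed for its population canonical correlations to reach given values $r_1\ge\cdots\ge r_K>0$, in the most favorable regression with normal predictors. For each spline order $m\ge2$, an explicit combination of Wilks' ratio, Pillai's trace and a variant of the Lawley–Hotelling trace gives the answer up to factors free of the dimension. These factors depend only on $m$ if the targets are to be met on average, and on $m$ and a positive lower bound for $r_K$ if each target is to be met. For $K$ correlations equal to $r$, with $r$ bounded away from zero, the number of knot intervals is of order $K^{1/(4m-4)}(1-r^2)^{-(K-1)/2}$, whereas slicing needs at least $(1-r^2)^{-K/2}$ slices. With normal predictors and $H$ knots, the largest possible sum of squared canonical correlations is $2\log H-(2m-2)^{-1}\log\log H+O(1)$.

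*Key words and phrases:* B-splines, canonical correlation, dimension reduction, quantization, sliced inverse regression, Wilks' ratio.

## 1. Introduction

Suppose that a scalar response $y$ depends on a predictor $x\in R^p$ through $K$ linear combinations. Sliced inverse regression (SIR), due to Li (1991), looks for them among the means of $x$ within slices of $y$. The CANCOR method of Fung, He, Liu and Shi (2002) uses instead the canonical correlations between $x$ and a B-spline basis of order $m$ with $H$ internal knots.

Fung et al. show that the two methods estimate the same quantities when $H$ grows suitably with the sample size. For the smallest admissible basis they give the rank condition $H+m\ge K$, and in their tuition example the order of the spline makes little difference. Later work on spline versions of SIR, such as Zhu and Yu (2007) and Zhou and He (2008), is also concerned with estimation in large samples.

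A rank condition only allows $K$ correlations to be nonzero. To be useful they must be of some size. We therefore ask how large the canonical correlations of a given spline space can be, and what is gained by raising its order. We answer both questions for normal predictors.

The closest results concern slices. For normal predictors, Barnes, Han and Özgür (2020) bound the trace of the between-slice covariance matrix, which is a Fisher information, by a multiple of the logarithm of the number of slices. Huang, Tian and Lin (2023) show that the $K$th eigenvalue of $\mathrm{Cov}\{E(x|y)\}$ is $O(K^{-1}\log K)$ when $O(K)$ slices approximate the inverse regression curve well, and that this order is attained. These bounds rest on the fact that a slice label takes finitely many values. A spline basis generally determines $y$ itself, so no such count is available.

Geometrically, slicing approximates $x$ by finitely many points, and CANCOR approximates it by a curve. Curves of bounded length have been studied in fixed dimension by Kégl, Krzyżak, Linder and Zeger (2000) and Mosconi and Tilli (2005), and the exponent $K-1$ below is familiar from the latter work. Our curves are restricted only by their degree and number of pieces, and our bounds are uniform in the dimension. It is in this uniformity that the order of the spline becomes visible. We know of no earlier bounds of this kind for splines.

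Section 2 sets up the problem, and Section 3 gives matching bounds on the number of knots. In Section 4 we compare splines with slices. Section 5 contains some concluding remarks, and the proofs are in Section 6.

## 2. Canonical Correlations of a Spline Basis

By a *normal regression* we mean any joint distribution of $(x,y)$ in which $x$ is nonsingular normal, of any dimension $p$, and $y$ lies in a finite interval. Without loss of generality $x\sim N(0,I_p)$ and $y\in[0,1]$. Nothing else is assumed.

Let $\mathcal S$ be the space of splines of order $m\ge2$, that is, of degree $m-1$, with $H$ distinct internal knots. Let $\gamma(y)$ be the least squares projection of $x$ on $\mathcal S^p$. The squared canonical correlations $\rho_1^2\ge\cdots\ge\rho_p^2$ are the eigenvalues of
$$\Delta_{\mathcal S}=E\gamma(y)\gamma(y)^T=I-E\{x-\gamma(y)\}\{x-\gamma(y)\}^T.$$
Splines are bounded, so $\rho_1<1$. We put $\rho_l=0$ for $l>p$.

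Consider targets $r=(r_1,\dots,r_K)$ with $1>r_1\ge\cdots\ge r_K\ge0$. Let $H_m(r)$ be the least $H$ for which some normal regression and some choice of knots give
$$\rho_l\ge r_l,\qquad l=1,\dots,K. \tag{2.1}$$
Let $\bar H_m(r)$ be the least $H$ for which the targets can be met on average, in the sense that
$$\frac1K\sum_{l=1}^K\frac{1-\rho_l^2}{1-r_l^2}\le1. \tag{2.2}$$
Clearly $\bar H_m(r)\le H_m(r)$. For $1\le q\le 2$ define
$$\Lambda=\prod_l(1-r_l^2),\qquad v=1+\sum_lr_l^2,\qquad W_q=\Big\{1+\sum_l\frac{r_l^2}{(1-r_l^2)^q}\Big\}^{1/q},$$
$$N_q(r)=\Big(\frac{v}{\Lambda W_q}\Big)^{1/2}.$$
Here $\Lambda$ is Wilks' ratio, $v-1$ is Pillai's trace, and $W_1-1$ is the Lawley–Hotelling trace. Appending zeros to $r$ does not change $N_q$. Since $W_q\le v/(1-r_1^2)$,
$$N_q(r)^2\ge\prod_{l\ge2}(1-r_l^2)^{-1}\ge1. \tag{2.3}$$

## 3. Bounds on the Number of Knots

The exponent that belongs to splines of order $m$ is
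$$q=\frac{2m-2}{2m-3}.$$
It equals $2$, $4/3$ and $6/5$ for linear, quadratic and cubic splines. Positive constants $c_m$ and $C_m$ depend on $m$ only.

**Theorem 1.** *For every normal regression, every $m\ge2$ and every choice of $H$ knots,*
$$H+1\ge c_mN_q(\rho). \tag{3.1}$$
*Furthermore, there is an absolute constant $c_0>0$ such that*
$$H+m\ge c_0N_1(\rho). \tag{3.2}$$

The next theorem shows that (3.1) is sharp for every pattern of correlations.

**Theorem 2.** *For all $m\ge2$, $K\ge1$ and $1>r_1\ge\cdots\ge r_K>0$,*
$$c_mN_q(r)\le\bar H_m(r)+1\le C_mN_q(r), \tag{3.3}$$
$$c_mN_q(r)\le H_m(r)+1\le C_m\{N_q(r)\log(e/r_K)+K^4\}. \tag{3.4}$$
*In particular, if $r_K\ge r_0>0$, then $H_m(r)+1$ is of order $N_q(r)$, with factors depending only on $m$ and $r_0$.*

The last assertion follows from (3.4), because $N_q(r)\ge(1-r_0^2)^{-(K-1)/2}$ absorbs $K^4$.

**Remark 3.1.** The formula has a simple reading. The factor $(v/\Lambda)^{1/2}$ counts the points needed to approximate $x$ with residual variances $1-r_l^2$, and one polynomial piece does the work of $W_q^{1/2}$ points. A piece is useful only while it stays in the thin shells on which a normal vector concentrates. A piece of higher degree can bend along these shells for longer.

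**Remark 3.2.** The upper bounds use $p=K$ and equally spaced knots. The regressions can be made to satisfy the smoothness conditions (A3) and (A4) of Fung et al. First aim at the residual variances $(1-r_l^2)/(1+1/K)$, which costs a constant factor by (6.7) below. Then add a small normal error to $y$, reflected at $0$ and $1$. The new response has a smooth positive density and a smooth inverse regression curve. The residual covariance of any fixed spline changes by an arbitrarily small amount.

## 4. Comparison with Slicing

With $H+1$ slices in place of $\mathcal S$, the mutual information between $x$ and the slice label is at most $\log(H+1)$. It is at least $-\frac12\sum\log(1-\rho_l^2)$, because the normal law maximizes entropy for a given covariance. This gives the classical rate-distortion bound
$$\prod_{l\ge1}(1-\rho_l^2)\ge(H+1)^{-2}\qquad\text{for slices}. \tag{4.1}$$
By (2.3) and (3.2), every normal regression satisfies
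$$\prod_{l\ge2}(1-\rho_l^2)\ge c_0^2(H+m)^{-2}\qquad\text{for splines of any order}. \tag{4.2}$$
Splines thus obey the same law as slices, except that the first direction is free. Substituting equal targets in Theorem 2 shows that this gain is realized.

**Corollary 1.** *If $r_1=\cdots=r_K=r\ge r_0>0$, then*
$$H_m(r)+1\asymp K^{1/(4m-4)}(1-r^2)^{-(K-1)/2},$$
*with factors depending only on $m$ and $r_0$.*

For fixed $K\ge2$ and $m$, the smallest attainable $1-\rho_K^2$ is therefore of order $H^{-2/(K-1)}$. For slices it is of order $H^{-2/K}$ (Graf and Luschgy (2000)). Linear splines already achieve the improved exponent, and higher order affects only the power of $K$.

When the correlations may be many and weak, their sum of squares is the natural measure.

**Corollary 2.** *Fix $m\ge2$. As $H\to\infty$, the supremum of $\sum_l\rho_l^2$ over all normal regressions and all choices of $H$ knots is*
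$$2\log H-\frac{\log\log H}{2m-2}+O(1).$$

These bounds also apply to the chi-square test of dimensionality. For independent observations and fixed knots, the statistic for the hypothesis of a single direction, divided by the sample size, converges to $-\sum_{l\ge2}\log(1-\rho_l^2)$. By (4.2) this limit is at most $2\log\{(H+m)/c_0\}$, however strongly $y$ depends on a normal $x$. Similarly, for $K\ge2$,
$$\rho_K^2\le\frac{2\log\{(H+m)/c_0\}}{K-1}.$$
A basis that only just meets the rank condition thus gives $\rho_K^2=O(K^{-1}\log K)$, with no assumption on the inverse regression curve.

## 5. Concluding Remarks

With normal predictors, a spline basis gains one dimension over slicing, and its order enters through a single exponent $q$. The lower bounds hold for each regression. The upper bounds describe the most favorable one, and a given regression may need many more knots.

We have not computed the constants. When $r_K\to0$, the two sides of (3.4) need not match. Some additive term in $K$ is necessary because of the rank condition, but we do not know its best form or whether the logarithm is needed. No such gap occurs in (3.3).

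## 6. Proofs

Let $d=m-1$, so that $q=2d/(2d-1)$. Positive constants $c$ and $C$ depend on $m$ only and may change from line to line. Write
$$\lambda_l=r_l^2,\quad D_l=1-\lambda_l,\quad D=\mathrm{diag}(D_l),\quad V=v-1,\quad W=W_q,\quad N=N_q(r),$$
$$u_l=(D_lW)^{-1},\qquad\omega_l=u_l^{(q-1)/2}.$$
Then
$$W^q\ge v,\qquad u_l\le2,\qquad\sum_l\lambda_lu_l^q=1-W^{-q}. \tag{6.1}$$
For the second bound, use $W\ge1$ if $\lambda_l\le1/2$, and $W^q\ge D_l^{-q}/2$ otherwise.

The Euclidean norm is $|z|$, and $\|z\|=|D^{-1/2}z|$. We write $[F]_k$ for the $L^k$ norm of a random variable. Two standard facts are used.

* If $F$ is a polynomial of degree at most two in standard normal variables, then $[F]_k$ and $[\,|\nabla F|\,]_k$ are at most a multiple of $[F]_2$ that depends only on $k$ (Janson (1997, Chapter 5)).
* For positive semidefinite matrices, the trace of the product is at least the sum of the products of the eigenvalues taken in opposite orders (Marshall, Olkin and Arnold (2011, Chapter 9)). We call this the trace inequality.

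The proof of Theorem 1 combines the likelihood ratio method of source coding with a count of level crossings. See Zhang, Yang and Wei (1997) and Kostina and Verdú (2012) for the former, including the half-logarithmic correction that corresponds to our factor $v^{1/2}$. The latter is in the tradition of Hotelling (1939) and Rice's formula. We need three lemmas.

**Lemma 6.1.** *Let $g\sim N(0,I_K)$, $S=\sum a_lg_l-\frac12\sum\lambda_l(g_l^2-1)$ and $\sigma^2=1+\sum a_l^2+\sum\lambda_l^2$. Let $F(g)\ge0$ be locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. For every interval $J$ of length one,*
$$\sigma E(F1\{S\in J\})\le C([F]_2+[\,|\nabla F|\,]_2),$$
*where $C$ is absolute.*

**Proof.** Let $\psi$ be the primitive of $1_J$ with values in $[0,1]$. Gaussian integration by parts gives
$$E(F|\nabla S|^21\{S\in J\})=E\Big(\psi(S)\Big\{F\Big(g^T\nabla S+\sum\lambda_l\Big)-\nabla F^T\nabla S\Big\}\Big).$$
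Each of $g^T\nabla S+\sum\lambda_l$, $|\nabla S|$ and
$$\sigma^2-|\nabla S|^2=1+2\sum a_l\lambda_lg_l-\sum\lambda_l^2(g_l^2-1)$$
has $L^2$ norm at most $2\sigma$. Add $E\{F(\sigma^2-|\nabla S|^2)1\{S\in J\}\}$ to both sides, apply the Cauchy–Schwarz inequality, and divide by $\sigma$. ∎

For $j=0,\dots,d$ define
$$\alpha_j=\frac{2d-j}{2d-1},\qquad c_{jl}=u_l^{\alpha_j}=u_l\omega_l^{2-2j},\qquad Q_j(z)=\sum_lc_{jl}z_l^2,$$
and put $\xi(z)=\max_{1\le j\le d}|Q_j(z)-\sum_lc_{jl}\lambda_l|$.

**Lemma 6.2.** *Let $\gamma$ be a polynomial curve of degree at most $d$. If $Q_0(\gamma)\le B$ and $\xi(\gamma)\le B$ on a compact interval, then $\int\|\gamma'\|\,dt\le C(BW)^{1/2}$ over that interval.*

**Proof.** Rescale the interval to $[-1,1]$. Let $f$ be a real polynomial of degree at most $d$, and let $0<\omega\le2$. Equivalence of norms, applied to the polynomial $f(t/\omega)$, gives
$$\max_{|t|\le1}f'(t)^2\le C\omega^2\int_{-1}^1f(t/\omega)^2dt=C\sum_{j=0}^d\frac{2\omega^{2-2j}}{2j+1}\langle f^2\rangle_{2j},$$
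where $\langle\cdot\rangle_k$ denotes the coefficient of $t^k$. Take $f=\gamma_l$ and $\omega=\omega_l$, multiply by $u_l$, and sum over $l$. We obtain
$$\max_{|t|\le1}\frac{\|\gamma'(t)\|^2}{W}\le C\sum_{j=0}^d\frac2{2j+1}\langle Q_j(\gamma)\rangle_{2j}.$$
The coefficient for $j=0$ is at most $B$. For $j\ge1$, the polynomial $Q_j(\gamma)$ is within $B$ of a constant on $[-1,1]$, so its nonconstant coefficients are at most $CB$ in absolute value. ∎

Now let $x\sim N(0,I_K)$. For $z\in R^K$ define
$$g=D^{-1/2}(x-z),\qquad T(x,z)=\tfrac12(|x|^2-|g|^2),$$
$$M(z)^2=\frac{|z|^2}v+\frac{\sum\lambda_lz_l^2}{1+\sum\lambda_l^2}+Q_0(z).$$
Then $M$ is a norm and $M(z)\le3\|z\|$.

For $1\le j\le d$ put $\tilde c_{jl}=c_{jl}-W^{-\alpha_j}=c_{jl}(1-D_l^{\alpha_j})$. Since $q/2\le\alpha_j\le1$, (6.1) gives
$$W^{-\alpha_j}\le v^{-1/2},\qquad0\le\tilde c_{jl}\le\lambda_lc_{jl},\qquad c_{jl}^2\le2u_l^q,\qquad\sum_l\tilde c_{jl}^2\le2. \tag{6.2}$$
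For $A\ge1$, let $G$ be the event that $|\sum_l\tilde c_{jl}(x_l^2-1)|\le A$ for $j=1,\dots,d$. By Chebyshev's inequality, $P(G^c)\le CA^{-2}$.

**Lemma 6.3.** *If $M(z)\le2A$, $-1\le s\le A$, and $\theta$ is a unit vector, then*
$$E\big\{(1+|\theta^Tg|)1_G1\{T(x,z)\ge s-1\}\big\}\le\frac{CA^2e^{-s}(\Lambda/v)^{1/2}}{1+\xi(z)}.$$

**Proof.** Let $E_z$ denote expectation under $x\sim N(z,D)$. The density of this law relative to $N(0,I)$ is $\Lambda^{-1/2}e^T$. Under it, $g$ is standard normal and
$$T=\tfrac12(|z|^2-V)+S,$$
with $S$ and $\sigma$ as in Lemma 6.1 for $a_l=D_l^{1/2}z_l$. From $M(z)\le2A$ we get
$$|z|^2=\sum D_lz_l^2+\sum\lambda_lz_l^2\le5A^2\sigma^2,\qquad\sigma^2\le v+|z|^2\le5A^2v.$$

For $k=0,1,\dots$, let $G_k=G\cap\{s-1+k\le T\le s+k\}$. On $G_k$ we have $-2\le T\le A+k$. Hence $v=1+|z|^2+2S-2T$ satisfies
$$v^{1/2}\le CA\sigma(1+|S|/\sigma). \tag{6.3}$$
Expanding $x_l^2=(z_l+D_l^{1/2}g_l)^2$ gives, for $1\le j\le d$,
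$$Q_j(z)-\sum_lc_{jl}\lambda_l=2W^{-\alpha_j}T+\sum_l\tilde c_{jl}(x_l^2-1)-f_j,$$
where
$$f_j=2W^{-\alpha_j}S+\sum_l\tilde c_{jl}\{2D_l^{1/2}z_lg_l+D_l(g_l^2-1)\}.$$
By (6.2) and $Q_0(z)\le4A^2$, we have $E_zf_j^2\le CA^2$. On $G_k$, moreover,
$$1+\xi(z)\le C(A+k)\Big(1+\sum_j|f_j|/A\Big). \tag{6.4}$$

Take $F=(1+|\theta^Tg|)(1+|S|/\sigma)(1+\sum_j|f_j|/A)$. By Hölder's inequality and the moment bounds for quadratic polynomials, $F$ and $|\nabla F|$ have $L^2$ norms at most $C$. Lemma 6.1, (6.3) and (6.4) now give
$$E_z\{(1+|\theta^Tg|)1_{G_k}\}\le\frac{CA(A+k)}{v^{1/2}(1+\xi(z))}.$$
To return to $E$, multiply by $\Lambda^{1/2}e^{1-s-k}$. Summing over $k$ proves the lemma. ∎

**Proof of Theorem 1.** Take $K=p$ and $r=\rho$, and rotate $x$ so that $\Delta_{\mathcal S}=\mathrm{diag}(\lambda_l)$. Then $T_*=T(x,\gamma(y))$ has mean zero, and $EM(\gamma(y))^2\le3$. For $A\ge1$ and $-1\le s\le A$, define the Lipschitz function
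$$\Theta(t)=\min\{1,(2-M(\gamma(t))/A)_+\}\,\min\{1,(T(x,\gamma(t))-s+1)_+\}.$$
If $T_*>s$ and $M(\gamma(y))\le A$, then $\Theta(y)=1$, and so $\Theta(0)+\int_0^1|\Theta'|\,dt\ge1$. This last inequality does not involve $y$.

Almost everywhere,
$$|\Theta'|\le3\|\gamma'\|(1+|\theta^Tg|)1\{M(\gamma)\le2A,\ T(x,\gamma)\ge s-1\},$$
where $\theta$ is the nonrandom direction of $D^{-1/2}\gamma'(t)$. Apply Lemma 6.3 at each $z=\gamma(t)$. This gives
$$P(T_*>s)\le CA^{-2}+CA^2e^{-s}(\Lambda/v)^{1/2}(1+L), \tag{6.5}$$
where
$$L=\int_0^1\frac{\|\gamma'\|1\{M(\gamma)\le2A\}}{1+\xi(\gamma)}\,dt.$$

Within a knot interval, the set $\{M(\gamma)\le2A,\ \xi(\gamma)\le2^{k+1}\}$ is defined by $2d+1$ polynomial inequalities of degree at most $2d$. It is therefore a union of at most $C$ intervals. Lemma 6.2 yields
$$L\le C(H+1)\sum_{k\ge0}2^{-k}\{(4A^2+2^{k+1})W\}^{1/2}\le C(H+1)AW^{1/2}.$$
Thus $P(T_*>s)\le CA^{-2}+CA^3e^{-s}(H+1)/N$. Choose $A=A_0(2+s)$ with $A_0\ge1$. Then
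$$0=ET_*\le-1+\int_{-1}^\infty P(T_*>s)\,ds\le-1+CA_0^{-2}+CA_0^3\frac{H+1}N. \tag{6.6}$$
A sufficiently large $A_0$ gives (3.1).

For (3.2), repeat the argument with $q=1$, $Q_0(z)=\|z\|^2/W$, $\xi=0$, and $G$ the whole sample space. The $f_j$ are not needed, and Lemma 6.3 and (6.5) hold with absolute constants. We bound $L$ by Crofton's method.

On $\{M(\gamma)\le2A\}$ we have $\|\gamma\|\le B=2AW^{1/2}$. Let $f(t)=h^TD^{-1/2}\gamma(t)$, with $h$ standard normal. Where $\|\gamma\|\le B$, the Cauchy–Schwarz and Chebyshev inequalities give
$$E(|f'|1\{|f|\le2B\})\ge\{(2/\pi)^{1/2}-1/2\}\|\gamma'\|\ge\|\gamma'\|/4.$$
A spline in $\mathcal S$ has at most $H+m-1$ sign changes (Schumaker (1981, Chapter 4)). Hence $f$ takes almost every value at most that many times, and
$$\int_0^1|f'|1\{|f|\le2B\}\,dt\le4B(H+m).$$
Therefore $L\le16B(H+m)$, and (6.6) holds with $H+m$ in place of $H+1$. ∎

For Theorem 2 we also regard $N$ as a function of $D$. More generally, for a matrix $0\prec R\preceq I$, we define $N(R)$ by taking its increasing eigenvalues as the $D_l$. Dividing $D$ by $1+a/K$, with $a\ge0$, increases $v$ by at most $a$, divides $\Lambda$ by at most $e^a$, and does not decrease $W$. Hence
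$$N\big(D/(1+a/K)\big)\le\{(1+a)e^a\}^{1/2}N(D). \tag{6.7}$$

**Lemma 6.4.** *Let $D$ and $D'$ correspond to two target vectors of length $K$. Suppose that $\tau_l=D_l/D_l'$ satisfies $\sum\tau_l\le K$. Then $\beta=1+2\sum(1-\tau_l^{1/2})$ is at least one, and $N(D)\ge ce^{\beta/4}N(D')$.*

**Proof.** Primes refer to $D'$. We have
$$\beta=1+\sum(1-\tau_l)+\sum(1-\tau_l^{1/2})^2,$$
and both sums are nonnegative. Let $\tau_*=\min\tau_l\le1$. Applying $-\log\tau\ge2(1-\tau^{1/2})$ to all indices except the minimizing one gives
$$\Lambda'/\Lambda\ge e^{\beta-3}/\tau_*.$$
Next, $V-V'=\sum(1-\tau_l)+\sum\lambda_l'(\tau_l-1)$, so that
$$|V-V'|\le\beta+2(V'\beta)^{1/2}\le V'/2+3\beta.$$
Thus both $v/v'$ and $v'/v$ are at most $C\beta$.

Finally, split $\sum\lambda_lD_l^{-q}$ into three parts.

* The terms with $D_l\ge1/4$ contribute at most $16V$.
* A term with $D_l'\le1/2$ is at most $2\tau_*^{-q}\lambda_l'D_l'^{-q}$.
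* Every other term has $\tau_l<1/2$ and is at most $4\tau_*^{-q}$. There are at most $C\beta$ such terms.

Since $v'\le W'^q$, it follows that $W\le C\beta W'/\tau_*$. Altogether, $N(D)^2/N(D')^2\ge ce^\beta/\beta^2$. ∎

A *code* of size $k$ consists of $k$ polynomial arcs $[0,1]\to R^K$ of degree at most $d$, together with a random point $z$ on one of them, jointly distributed with $x\sim N(0,I_K)$. Its *error matrix* is $R=E(x-z)(x-z)^T$.

A code of size $k$ gives a normal regression with $H+1=mk$. Divide $[0,1]$ into $mk$ equal intervals and select every $m$th one. The selected intervals involve disjoint sets of $m$ B-splines, so one spline curve traces all $k$ arcs on them. Let $y$ be the parameter at which this curve passes through $z$. By least squares, $I-\Delta_{\mathcal S}\preceq R$. Hence $R\preceq D$ implies (2.1). By the trace inequality, $\mathrm{tr}(D^{-1}R)\le K$ implies (2.2).

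**Lemma 6.5.** *For every $r$ there is a code of size at most $CN$ with $\mathrm{tr}(D^{-1}R)\le K$.*

**Proof.** For a family of arcs, let $\Gamma=(\min_z\|x-z\|^2-|x|^2)_+$, with the minimum over points on the arcs. It suffices to find at most $3N$ arcs with $E\Gamma\le C$. Indeed, this gives $\mathrm{tr}(D^{-1}R)\le K+C$, and we may then apply the construction to $D/(1+C/K)$ and use (6.7).

*Step 1: a crude family.* For $l\ge2$, put $k_l=\lfloor D_l^{-1/2}\rfloor$ and use the grid
$$\tan\{\pi j/(k_l+1)-\pi/2\},\qquad j=1,\dots,k_l.$$
It has a point within $C(1+x_l^2)/k_l$ of $x_l$. If $k_l=1$, the grid is $\{0\}$ and $D_l>1/4$. If $k_l\ge2$, then $\lambda_l\ge3/4$. In either case, coordinate $l$ contributes at most $C\lambda_l(1+x_l^2)^2$ to $\Gamma$.

Through each point of the product grid, draw a sufficiently long segment parallel to the first axis. By (2.3) there are at most $N$ segments, and their value $\Gamma_0$ of $\Gamma$ satisfies $[\Gamma_0]_2\le Cv$. This settles the case of bounded $V$. From now on $V$ exceeds a large constant.

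*Step 2: a random arc.* Let $\varphi(t)=\prod(t-\zeta)$, the product being over the $d$ roots of $1+t^{2d}$ in the upper half plane. For real $t$, $|\varphi(t)|^2=1+t^{2d}$. Also $\mathrm{Im}(\varphi'/\varphi)\ge c$ on $[0,2]$. Put
$$w_l(t)=r_l\,\mathrm{Re}\{\varphi(\omega_lt)\eta_l\},\qquad0\le t\le1,$$
where the real and imaginary parts of the $\eta_l$ are independent standard normal variables. Then
$$w_l(t)\sim N(0,\lambda_l(1+\epsilon_l)),\qquad\epsilon_l=(\omega_lt)^{2d}\le u_l^{q/2}.$$
By (6.1),
$$\epsilon_l\le2,\qquad\sum\lambda_l\epsilon_l^2\le1,\qquad\sum\lambda_l\epsilon_l\le V^{1/2}. \tag{6.8}$$
The variables $\mathrm{Im}\{\varphi(\omega_lt)\eta_l\}$ are independent of $w(t)$. Hence, given $w(t)$, the derivatives $w_l'(t)$ are independent normal variables with variances at least $c\omega_l^2\lambda_l$.

Our arc is $w(t)/b$, where $b$ is independent of $w$ and has density proportional to $\exp(-V^{1/2}|b-1|)$ on $[1/2,3/2]$.

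Fix $x$ and $1\le s\le V^{1/4}$, and redefine
$$g=D^{-1/2}\{bx-w(t)\},\qquad\mathcal E(t)=|g|^2-b^2|x|^2.$$
If $\min_t\mathcal E(t)\le s$, any family containing the arc has $\Gamma\le4s$ at $x$. Let $p_s(x)$ be the probability that $\min_t\mathcal E(t)\le s$. As $\mathcal E$ is a polynomial of degree at most $2d$,
$$2d\,p_s(x)\ge E\int_0^1|\mathcal E'(t)|1\{s-1\le\mathcal E(t)\le s\}\,dt.$$
Put $\nu_l=\lambda_lu_l^q$ and $|g|_\nu^2=\sum\nu_lg_l^2$, so that $1/2\le\sum\nu_l\le1$. Given $b$ and $w(t)$, the derivative $\mathcal E'(t)$ is normal with variance at least $cW|g|_\nu^2$. Therefore
$$p_s(x)\ge cW^{1/2}\int_0^1E\big(|g|_\nu1\{s-1\le\mathcal E(t)\le s\}\big)\,dt. \tag{6.9}$$

*Step 3: a change of measure.* Fix $t$, and put $\kappa_l=1+\lambda_l\epsilon_l\in[1,3]$ and $\mu_l=1-1/\kappa_l$. Regard $bx$ as an observation of $w(t)$ with independent $N(0,D)$ error. By Bayes' formula, the density of $w(t)$ equals its posterior density multiplied by
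$$\Lambda^{1/2}\exp(\mathcal E/2+\mathcal M),\qquad2\mathcal M=\sum(b^2\mu_lx_l^2-\log\kappa_l). \tag{6.10}$$
Under the posterior,
$$g_l=bD_l^{1/2}x_l/\kappa_l+(1-D_l/\kappa_l)^{1/2}h_l,$$
with $h$ standard normal and independent of $b$. Thus $\mathcal E=Z+2Yb-Xb^2$, where
$$X=\sum(1-D_l/\kappa_l^2)x_l^2,\qquad Z=\sum(1-D_l/\kappa_l)h_l^2,$$
and $Y$ is linear in $h$, with variance at most $X$. The coefficients in $X$ and $Z$ lie in $[\lambda_l,\lambda_l(1+2\epsilon_l)]$. Define
$$B_t(x)=1+V^{-1/2}|X-V|+\Big|\sum\mu_l(x_l^2-1)\Big|+V^{1/4}\Big|\sum\nu_lD_l(x_l^2-1)\Big|.$$
We have $\mu_l\le\lambda_l\epsilon_l$ and $\nu_lD_l\le2/W\le2V^{-1/2}$. Together with (6.8), these give $[B_t]_8\le C$ when $x$ is standard normal.

Suppose that $B_t(x)\le\delta s$, where $\delta\le1/4$ will be chosen below. In particular $\delta s\ge1$. Until $\delta$ is chosen, no constant depends on it. We have
$$|X-V|\le V^{3/4},\qquad\sum\nu_lD_lx_l^2\le2,\qquad\sum\nu_l(D_lx_l^2+\lambda_l)\ge1/4.$$
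At $b=1$, the variable $U=|g|_\nu^2$ therefore satisfies $EU\ge1/36$ and $EU^2\le3(EU)^2$. By the Paley–Zygmund and Chebyshev inequalities, a set of $h$ of probability at least $1/24$ has both
$$U\ge1/72\qquad\text{and}\qquad|Y|+|Z-V|\le CV^{1/2}.$$

Fix such an $h$. Then $|\mathcal E|\le C\delta sV^{1/2}$ at $b=1$, and $-4V\le\partial\mathcal E/\partial b\le-V/2$ on $[1/2,3/2]$. Hence $s-1\le\mathcal E\le s$ on an interval of values of $b$ that has length at least $1/(4V)$ and satisfies
$$|b-1|\le C\delta sV^{-1/2}\le CV^{-1/4}.$$
This interval has probability at least $cV^{-1/2}e^{-C\delta s}$. On it, $|g|_\nu\ge U^{1/2}-2|b-1|\ge c$. Also, by (6.8) and $|\mu_l-\log\kappa_l|\le(\lambda_l\epsilon_l)^2$,
$$2\mathcal M=b^2\sum\mu_l(x_l^2-1)+(b^2-1)\sum\mu_l+\sum(\mu_l-\log\kappa_l)\ge-C\delta s.$$
By (6.10), the expectation in (6.9) is at least $c(\Lambda/V)^{1/2}e^{s/2-C\delta s}$. Now choose $\delta$ so that $C\delta\le1/4$.

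*Step 4: the random family.* If $\int_0^1B_t(x)\,dt\le\delta s/2$, then Step 3 applies on a set of $t$ of measure at least $1/2$. By (6.9),
$$p_s(x)\ge ce^{s/4}/N.$$
The remaining $x$ have probability at most $Cs^{-8}$.

Add $\lceil N\rceil$ independent random arcs to the crude family. Over both $x$ and the arcs,
$$P(\Gamma>4s)\le Cs^{-8}+\exp(-ce^{s/4})\le Cs^{-8},\qquad1\le s\le V^{1/4}.$$
Since $\Gamma\le\Gamma_0$,
$$E\Gamma\le C+[\Gamma_0]_2\,P(\Gamma>4V^{1/4})^{1/2}\le C.$$
Some realization of the arcs satisfies the same bound. ∎

To meet each target separately, we must mix codes without paying for all their arcs. The following lemma uses the vertex argument behind the Shapley–Folkman theorem (Starr (1969)). Put $K_2=K(K+1)/2+1$.

**Lemma 6.6.** *Suppose two codes have sizes $k,k'$ and error matrices $R,R'$. For $0\le\alpha\le1$, there is a code of size at most $k+\alpha k'+K_2$ with error matrix $(1-\alpha)R+\alpha R'$.*

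**Proof.** Realize the two random points $z,z'$ jointly with $x$. Let $J$ be the index of the arc carrying $z'$, and put
$$R_j=E\big(1\{J=j\}\{(x-z')(x-z')^T-(x-z)(x-z)^T\}\big).$$
The polytope
$$\Big\{a\in[0,1]^{k'}:\ \sum a_jR_j=\alpha(R'-R),\ \sum a_j=\alpha k'\Big\}$$
contains $(\alpha,\dots,\alpha)$ and is defined by $K_2$ linear equations. A vertex of it has at most $K_2$ coordinates in $(0,1)$, and hence at most $\alpha k'+K_2$ nonzero coordinates. For such a vertex, use $z'$ with probability $a_J$, and $z$ otherwise. ∎

**Proof of Theorem 2.** Suppose that (2.2) holds. After padding $\rho$ and $r$ with zeros to a common length, Lemma 6.4 gives $N_q(\rho)\ge cN_q(r)$. Theorem 1 then gives both lower bounds, even if some $r_l$ vanish. Lemma 6.5 gives the upper bound in (3.3).

For the upper bound in (3.4), we take one good code and cancel its deviation from $D$ by a mixture of others.

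*Step 1: the first code is close to $D$.* Let $R_1$ be the error matrix from Lemma 6.5. Replace $z$ by the least squares affine predictor of $x$ from $z$. This maps arcs to arcs and can only decrease $R_1$, so we may assume $0\prec R_1\preceq I$. The lower bound just proved, applied to the regression built from this code, gives $N(R_1)\le CN$.

Let $\tau_l$ be the ratio of the $l$th smallest eigenvalue of $R_1$ to $D_l$, and put $B=D^{-1/2}R_1D^{-1/2}$. By the trace inequality, $\sum\tau_l\le\mathrm{tr}B\le K$. Lemma 6.4 then forces $\sum\tau_l^{1/2}\ge K-C$. The trace of a matrix is at most the sum of its singular values, so
$$\mathrm{tr}B^{1/2}\ge\mathrm{tr}(R_1^{1/2}D^{-1/2})\ge\sum\tau_l^{1/2}\ge K-C.$$
It follows that $\mathrm{tr}\{(B^{1/2}-I)^2\}\le C$, and hence $\mathrm{tr}\{(B-I)^2\}\le C$.

*Step 2: the correction.* Let $\varepsilon=c_1\lambda_K$, with $c_1$ a small constant, and put
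$$R_2=\frac{D-\varepsilon R_1}{1-\varepsilon}=D^{1/2}\Big\{I+\frac\varepsilon{1-\varepsilon}(I-B)\Big\}D^{1/2}.$$
Then $(1-\lambda_K/2)D\preceq R_2\preceq(1+\lambda_K/2)D$. So $0\prec R_2\prec I$, and the values of $v$ and $W$ for $R_2$ are within constant factors of those for $D$.

From $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $\mathrm{tr}(I-B)\ge0$ and Step 1, we get $\det R_2\ge c\Lambda$. Hence $N(R_2)\le CN$. By (6.7), $R_3=R_2/(1+1/K)$ also satisfies $N(R_3)\le CN$.

*Step 3: separation.* We claim that for every nonzero $\Omega\succeq0$, some code of size at most $CN$ has
$$\mathrm{tr}(\Omega R)\le\mathrm{tr}(\Omega R_3). \tag{6.11}$$
Rotate so that $\Omega$ is diagonal, with entries $\Omega_1\ge\cdots\ge\Omega_K$. Let $D_l^*$ be the increasing eigenvalues of $R_3$. Choose $\theta>0$ so that $D_l'=\min(1,\theta/\Omega_l)$ satisfies $\sum\Omega_lD_l'=\sum\Omega_lD_l^*$. Termwise comparison gives
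$$\sum(D_l^*/D_l'-1)\le\theta^{-1}\sum\Omega_l(D_l^*-D_l')=0,$$
so $N(D')\le CN$ by Lemma 6.4.

Apply Lemma 6.5 to the coordinates with $D_l'<1$, and set $z_l=0$ in the others. The resulting code has $\mathrm{tr}(\Omega R)\le\sum\Omega_lD_l'$. By the trace inequality this is at most $\mathrm{tr}(\Omega R_3)$, which proves (6.11).

Consider the set of matrices that dominate a convex combination of error matrices of codes of size at most $CN$. By (6.11) and the separation theorem, its closure contains $R_3$. Since $R_2\succ R_3$, the set itself contains $R_2$. By Carathéodory's theorem, there are such error matrices $R^{(i)}$ and weights $p_i\ge0$, summing to $1-\varepsilon$, with
$$\varepsilon R_1+\sum_{i=1}^{K_2}p_iR^{(i)}\preceq D.$$

*Step 4: mixing.* Start from the first code and apply Lemma 6.6 successively, with
$$\alpha_i=\frac{p_i}{\varepsilon+p_1+\cdots+p_i}.$$
The final error matrix is the left side of the preceding inequality. Since $\sum\alpha_i\le\log(1/\varepsilon)$, the final size is at most $CN\{1+\log(1/\varepsilon)\}+K_2^2$. This proves (3.4). ∎

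**Proof of Corollary 2.** Let $r_l^2=V/K$ for $l\le K$, where $0<V<K$. Then (2.2) says that $\sum_{l\le K}\rho_l^2\ge V$. As $K\to\infty$,
$$N_q(r)\to\Psi(V)=e^{V/2}(1+V)^{1/(4m-4)}.$$
By (3.3), a sum of squared correlations equal to $V$ requires $H+1\ge c_m\Psi(V)$. Conversely, a sum of at least $V$ is attained whenever $H+1\ge2C_m\Psi(V)$, since adding knots cannot decrease the correlations. Inverting $\Psi$ gives the result. ∎
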